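\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{A\!\!}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}^2}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{|#1|_{\mathcal M}}
\allowdisplaybreaks

\title{Hilbert Space-Valued LQ Mean Field Games with Multiplicative White Noise: Renormalization in the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear-quadratic (LQ) control problems and mean field games for the heat equation on the two-dimensional torus, with a space-time white noise that multiplies the state, the control and the average state. This equation has no It\^o solution, so we put a Fourier cutoff $n$ on the noise term and let $n\to\infty$. We assume that the state costs are bounded by a squared $H^{-s}$ norm, $s>1$, and penalize the terminal mass, and that the control acts on the volatility with the same strength at every point. We find the limit of the optimal cost for every scaling of the noise intensity and every bounded scaling of that strength, up to subsequences. In the critical window, the limit is given by a Riccati equation with a nonlinear point interaction, which is uniquely solvable on every horizon. At a fixed supercritical coupling, a volatility control of fixed strength keeps the cost finite, and the noise is replaced by an explicit additional running cost. When the price of volatility stays bounded and a non-resonance condition holds, the mean field equilibria converge and are $\epsilon$-Nash equilibria for $N$ players. The error is $O(N^{-1/2})$, uniformly in $n$, if the average state does not enter the volatility. Otherwise it is $O(\sqrt{\log n/N})$ for $N\ge C\log n$, and an example shows that it need not vanish when $N=o(\log n)$. We do not construct a limiting state process.
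\end{abstract}

\section{Introduction}

Mean field game (MFG) theory replaces a game among many similar agents by one control problem and a consistency condition \cite{HMC,LL}. Liu and Firoozi \cite{LF} carried out this program for linear-quadratic (LQ) agents whose states solve stochastic evolution equations in a Hilbert space. Their model is distinguished by its volatility, which depends on the state, the control and the population average. They obtain a unique equilibrium under a contraction condition, and show that it is an $O(N^{-1/2})$-Nash equilibrium for $N$ players. Among their motivations are systems with fluctuations on many scales, such as fluids and quantum fields.

Such systems are naturally driven by white noise, whereas the estimates of \cite{LF} grow exponentially with the trace of the noise covariance. Other work on Hilbert space-valued MFGs covers additive cylindrical noise \cite{FGG,FGS}, common noise and long horizons \cite{GR,LF2}, and nonlinear games with degenerate diffusion \cite{SW}. In each case the state equation is solvable in the It\^o sense. For a single controller, Hu and Tang \cite{HT} solved the LQ problem with state- and control-dependent space-time white noise. Their theory covers the heat equation in dimension one, where the squared Hilbert--Schmidt norm of the heat semigroup is integrable at time zero. In dimension two this integral diverges.

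Dimension two is critical for the multiplicative stochastic heat equation, and the uncontrolled equation is well understood. The noise must be attenuated logarithmically in the cutoff, and the rescaled coupling has a phase transition \cite{CSZ17}. In a window around the transition, second moments converge to those of a point interaction \cite{BC}, higher moments converge as well \cite{GQT}, and the corresponding polymer model converges to the critical stochastic heat flow \cite{CSZ23}. Above the transition, second moments diverge. To our knowledge, neither LQ control nor LQ games have been solved in this limit. Control is not a small perturbation here, because an agent who acts on the volatility changes the coupling and can cross the transition.

We study this limit on the torus, with a Fourier cutoff $n$ on the noise term. The state costs are bounded by a squared $H^{-s}$ norm, $s>1$, and the terminal cost penalizes the total mass. The noise has intensity $\beta_n$, and the control acts on the volatility at every point with a strength $e_n\ge0$, where $e_n\to e<\infty$. The transition is at $\beta_n\ell_n=1$, where $\ell_n\sim2\pi\log n$. The horizon is arbitrary. The contributions are as follows.
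\begin{itemize}
\item[(i)] In the critical window, with $e_n^2/\beta_n\to\kappa<\infty$, the Riccati operators converge to the unique solution of a renormalized Riccati equation (Theorem~\ref{thm:crit}). This equation contains a point interaction on the diagonal. Its charge solves an equation of Fisher--KPP type for a logarithm of the heat operator.
\item[(ii)] We identify the limit of the optimal cost in all remaining scalings, up to subsequences (Theorems~\ref{thm:reg} and~\ref{thm:sat}). In particular, let $\beta_n\ell_n\to b\in(1,\infty)$. If $e=0$, the optimal cost from any nonzero state diverges. If $e>0$, the limit is a noise-free problem in which the squared volatility is charged at the price $(b-1)/e^2$. This price does not depend on the state costs or on the control operator in the drift.
\item[(iii)] In the regimes where the price of volatility stays bounded, and under a non-resonance condition, the mean fields and equilibrium costs converge (Theorem~\ref{thm:nash}). If the average state does not enter the volatility, the equilibrium strategies are $O(N^{-1/2})$-Nash uniformly in $n$. Otherwise they are $O(\sqrt{\log n/N})$-Nash for $N\ge C\log n$ (Theorem~\ref{thm:eps}).
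\item[(iv)] The population size $\log n$ is a true threshold. In a critical example, the gain from deviating tends to a positive constant whenever $N=o(\log n)$, even if $N\to\infty$ (Theorem~\ref{thm:toy}).
\end{itemize}

The linear part of our renormalization is the resolvent formula for point interactions \cite{AGHH}, in the Fourier form used in \cite{DR,GQT}. Nonlinear point interactions have been studied for the planar Schr\"odinger equation \cite{CCT}, and uncontrolled heat equations with nonlinear volatility have been studied below the transition \cite{DG}. The barrier argument in Theorem~\ref{thm:reg} is a version of the hair-trigger effect \cite{AW}.

Section~\ref{sec:prelim} treats the control problem at a fixed cutoff, and Section~\ref{sec:ric} removes the cutoff. Section~\ref{sec:game} addresses the games. Section~\ref{sec:concl} presents the example and discusses the scope of the results.

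\section{Preliminaries on Controlled Stochastic Heat Equations}\label{sec:prelim}

\subsection{Notation and Heat Kernel Bounds}

Let $\TT=(\mathbb R/2\pi\mathbb Z)^2$ carry the normalized Lebesgue measure, let $H=L^2(\TT;\mathbb R)$, and let $U$ be a real separable Hilbert space. Fix $T>0$ and set
\[
A=\tfrac12\Delta,\qquad S(t)=e^{tA},\qquad \Lambda=I-\Delta,\qquad |x|_{-s}=|\Lambda^{-s/2}x|,\qquad Px=\ip x1\,1 .
\]
We write $\|\cdot\|$ for the operator norm, and $\mc L_2$ for the self-adjoint Hilbert--Schmidt operators on $H$, with norm $\|\cdot\|_2$. A bounded function on $\TT$ is identified with its multiplication operator. A process $f$ is \emph{admissible} if it is progressively measurable and $\nm f^2:=\E\int_0^T|f|^2dt<\infty$. Constants $C$ may change from line to line. They depend neither on the cutoff nor on the number of agents.

Fix an even, Lipschitz, compactly supported function $\rho:\mathbb R^2\to[0,1]$ with $\rho(0)=1$. Let $I_n$ be the Fourier multiplier with symbol $\rho_n(k)=\rho(k/n)$, $k\in\mathbb Z^2$. For the Dirac mass $\delta_y$ at $y\in\TT$, put
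\[
\delta^n_y=I_n\delta_y,\qquad p^n_{h,y}=S(h)\delta^n_y,\qquad p_{h,y}=S(h)\delta_y .
\]
Define
\[
\phi_n(h)=|p^n_{h,y}|^2=\sum_k\rho_n(k)^2e^{-h|k|^2},\qquad
\ell_n(\lambda)=\int_0^\infty e^{-\lambda h}\phi_n(h)\,dh=\sum_k\frac{\rho_n(k)^2}{\lambda+|k|^2},
\]
and $\ell_n=\ell_n(1)$. Then $1\le\ell_n\sim2\pi\log n$. For $0<h\le T$ and $s>1$, Parseval's identity gives $\|S(h)\|_2\le Ch^{-1/2}$ and, for both $p=p^n_{h,y}$ and $p=p_{h,y}$,
\begin{equation}\label{heat}
|p|\le Ch^{-1/2},\qquad |p|_{-1}\le Ch^{-1/4},\qquad |p|_{-s}\le C,\qquad \ip p1=1 .
\end{equation}
Moreover, for each $\eta\in(0,T]$,
\begin{equation}\label{ell}
\Big|\int_0^\eta\phi_n\,dh-\ell_n\Big|\le\int_0^\eta h\,\phi_n\,dh+\int_\eta^\infty e^{-h}\phi_n\,dh\le C_\eta .
\end{equation}

\subsection{The Control Problem at a Fixed Cutoff}

Let $W$ be a cylindrical Wiener process on $H$, with respect to a filtration $(\mc F_t)$ satisfying the usual conditions. For a $U$-valued admissible control $u$ and $H$-valued admissible inputs $f,g$, consider
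\begin{equation}\label{state}
dx=(Ax+Bu+f)\,dt+\sqrt{\beta_n}\,I_n(v\,dW),\qquad v=x+e_nEu+g .
\end{equation}
The product $v\,dW$ is pointwise in space, and we call $v$ the volatility. The operator $\Sigma(v):w\mapsto I_n(vw)=\int\delta_y^n\,v(y)w(y)\,dy$ is Hilbert--Schmidt on $H$, and
\begin{equation}\label{trace}
\operatorname{tr}\big(\Sigma(v)^*X\Sigma(v)\big)=\int_{\TT}\ip{X\delta^n_y}{\delta^n_y}\,v(y)^2\,dy,\qquad X\in\mc L(H).
\end{equation}
Hence \eqref{state} has a unique mild solution for each square-integrable $\mc F_0$-measurable $x(0)$ \cite{DZ}. At fixed $n$ this is the Hilbert--Schmidt form of the model of \cite{LF}, described in Section~5.2 there. The cost is
\[
\mc Q(x,u)=\E\int_0^T\big(\ip{Mx}x+|u|^2\big)dt+\E\ip{Gx(T)}{x(T)} .
\]
The following assumptions hold throughout the paper.

\begin{assumption}\label{A1}
$B,E\in\mc L(U,H)$ and $EE^*=I$. Moreover, $\beta_n>0$, $e_n\ge0$ and $e_n\to e<\infty$.
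\end{assumption}

\begin{assumption}\label{A2}
$M$ and $G$ are self-adjoint. For some $s>1$ and $\alpha_0>0$, we have $0\le M\le C\Lambda^{-s}$ and $\alpha_0P\le G\le C\Lambda^{-s}$.
\end{assumption}

With $U=H$ and $E=I$, one control acts on both the drift and the volatility. With $U=U_0\times H$ and $E$ the second coordinate, the two actions can be separate. If $e_n=0$, the volatility is not controlled. None of $B,E,M,G$ is assumed to be translation invariant.

As in \cite{LF}, we write the Riccati equation in terms of the remaining time:
\begin{gather}
\Pi_n(t)=S(t)GS(t)+\int_0^tS(h)\big[M+c_n-L_n^*K_n^{-1}L_n\big](t-h)\,S(h)\,dh,\label{ric}\\
c_n(t,y)=\beta_n\ip{\Pi_n(t)\delta^n_y}{\delta^n_y},\qquad K_n=I+e_n^2E^*c_nE,\qquad L_n=B^*\Pi_n+e_nE^*c_n .\label{coef}
\end{gather}
By \eqref{trace}, the It\^o correction to $\ip{\Pi_nx}x$ is $\ip{c_nv}v$. We therefore call $c_n$ the \emph{price of volatility}. The feedback gain is $\Theta_n=K_n^{-1}L_n$.

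\begin{proposition}[Optimal Control at a Fixed Cutoff]\label{prop:fixed}
Equations \eqref{ric}--\eqref{coef} have a unique nonnegative solution $\Pi_n\in C([0,T];\mc L_2)$. With the coefficients evaluated at $T-t$, every solution of \eqref{state} satisfies
\begin{align}
\mc Q(x,u)=\E\ip{\Pi_n(T)x(0)}{x(0)}+\E\int_0^T\Big[&\big|K_n^{1/2}(u+\Theta_nx)\big|^2+2\ip{\Pi_nx}f\notag\\
&+2\ip{c_n(x+e_nEu)}g+\ip{c_ng}g\Big]dt.\label{square}
\end{align}
In particular, $\ip{\Pi_n(t)\xi}\xi$ is the optimal cost for horizon $t$, initial state $\xi$ and $f=g=0$. It is nondecreasing in $\beta_n$, and
\begin{equation}\label{lower}
\Pi_n(t)\ge\alpha_1P,\qquad \alpha_1=(\alpha_0^{-1}+T\|B\|^2)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
The argument is the classical one \cite{Ich,HT,LF}. On the open set where $1+e_n^2c_n>1/2$, the bracket in \eqref{ric} is a locally Lipschitz map from $\mc L_2$ to $\mc L(H)$. Since $\|S(h)XS(h)\|_2\le Ch^{-1/2}\|X\|$, there is a unique local solution. It\^o's formula, justified by Yosida approximation as in \cite{Ich,LF}, together with \eqref{trace} gives \eqref{square} for every horizon in the interval of existence. Thus $\ip{\Pi_n(t)\xi}\xi$ is the optimal cost, and it lies between zero and the cost of $u=0$. So $c_n\ge0$, the bracket stays bounded, and the solution extends to $[0,T]$.

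Apply the same computation to \eqref{state} using the Riccati solution for a smaller intensity $\beta_n'$. It produces the additional term $(\beta_n/\beta_n'-1)\ip{c_n'v}v\ge0$, which proves monotonicity. Finally, $\ip\xi1=\E\ip{x(t)}1-\E\int_0^t\ip{Bu}1\,dr$, so \eqref{lower} follows from $G\ge\alpha_0P$ and the Cauchy--Schwarz inequality.
\end{proof}

Set $m_n=c_n/(1+e_n^2c_n)$. Since $EE^*=I$, direct multiplication gives
\begin{equation}\label{gain}
K_n^{-1}=I-e_n^2E^*m_nE,\qquad \Theta_n=K_n^{-1}B^*\Pi_n+e_nE^*m_n .
\end{equation}
The bracket in \eqref{ric} therefore equals $m_n+\Psi_n$, where
\[
\Psi_n=M-\Pi_nBK_n^{-1}B^*\Pi_n-e_n\big(\Pi_nBE^*m_n+m_nEB^*\Pi_n\big).
\]
Restart \eqref{ric} at time $t-\eta$, where $0\le\eta\le t$, and test it against $\delta_y^n$. This gives
\begin{equation}\label{diag}
\frac{c_n(t,y)}{\beta_n}=\ip{\Pi_n(t-\eta)p^n_{\eta,y}}{p^n_{\eta,y}}+\int_0^\eta\ip{(m_n+\Psi_n)(t-h)\,p^n_{h,y}}{p^n_{h,y}}\,dh .
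\end{equation}
The analysis below rests on this identity. The term with $m_n$ carries the logarithmic divergence and preserves order. The term with $\Psi_n$ contains the nonlocal operators and will stay bounded.

\section{The Operator Riccati Equation in the White-Noise Limit}\label{sec:ric}

\subsection{Scaling Regimes and Uniform Bounds}

Put $\theta_n=\ell_n-1/\beta_n$ and $\kappa_n=e_n^2/\beta_n$. Since $c_n=m_n(1+e_n^2c_n)$,
\begin{equation}\label{lhs}
c_n/\beta_n=m_n\,(\ell_n-\theta_n+\kappa_nc_n).
\end{equation}

\begin{definition}[Scaling Regimes]
The sequence $(\beta_n,e_n)$ is called
\begin{itemize}
\item[(a)] \emph{subcritical} if $\theta_n\to-\infty$, in which case we set $c_*=0$;
\item[(b)] \emph{critical} if $\theta_n\to\theta\in\mathbb R$ and $\kappa_n\to\kappa\in[0,\infty)$;
\item[(c)] \emph{regulated} if $\kappa_n\to\infty$ and $\theta_n^+/\kappa_n=(\beta_n\ell_n-1)^+/e_n^2\to c_*\in[0,\infty)$;
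\item[(d)] \emph{saturated} if $\theta_n\to\infty$ and $\kappa_n/\theta_n\to0$.
\end{itemize}
\end{definition}

Every sequence satisfying A\ref{A1} has a subsequence of one of these types. In regimes (a)--(c) the product $\beta_n\ell_n$ is bounded, so $\beta_n\to0$. In regime (b) we have $e=0$.

\begin{lemma}[Bounds Uniform in the Cutoff]\label{lem:bound}
In regimes (a)--(c), for all large $n$,
\begin{equation}\label{bounds}
0\le c_n\le C,\quad \Pi_n(t)\le C\Lambda^{-1},\quad |\Pi_n(t)x|\le C|x|_{-1},\quad |\ip{\Psi_n(t)p^n_{h,y}}{p^n_{h,y}}|\le Ch^{-3/4}.
\end{equation}
In regimes (a) and (c), moreover, $\limsup_n\max_{t,y}c_n(t,y)\le c_*$.
\end{lemma}

\begin{proof}
Dropping the last term of the bracket in \eqref{ric} gives
\begin{equation}\label{drop}
\Pi_n(t)\le S(t)GS(t)+\int_0^tS(h)\big(M+c_n(t-h)\big)S(h)\,dh .
\end{equation}
We have $\int_0^TS(2h)\,dh\le C\Lambda^{-1}$ and $|\Pi_nx|^2\le\|\Pi_n\|\ip{\Pi_nx}x$. So a bound for $c_n$ on an interval $[0,t_1]$ implies the second and third bounds in \eqref{bounds} on that interval. The fourth then follows from \eqref{heat}. It remains to bound $c_n$.

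Testing \eqref{drop} against $\delta^n_y$ yields, for $\lambda\ge1$,
\[
\big(\ell_n-\ell_n(\lambda)-\theta_n\big)\max_{t,y}e^{-\lambda t}c_n(t,y)\le C .
\]
In regime (a), take $\lambda=1$ to get $\max c_n\to0$. In regime (b), note that $\ell_n-\ell_n(\lambda)$ converges to $\sum_k[(1+|k|^2)^{-1}-(\lambda+|k|^2)^{-1}]$. This exceeds $\theta+1$ for large $\lambda$, so $c_n$ is bounded.

In regime (c), we have $c_n(0,\cdot)\le C\beta_n\to0$. Let $[0,t_n]$ be the largest initial interval in $[0,T]$ on which $c_n\le c_*+1$. Let $\bar c_n$ and $\bar m_n$ be the maxima of $c_n$ and $m_n$ on $[0,t_n]\times\TT$. They are attained at the same point. There, \eqref{diag} with $\eta=t$, the fourth bound in \eqref{bounds}, and \eqref{ell} give $\bar c_n/\beta_n\le C+\bar m_n\ell_n$. By \eqref{lhs},
\[
\bar m_n\big(\bar c_n-\theta_n^+/\kappa_n\big)\le C/\kappa_n\longrightarrow0 .
\]
Since $\bar m_n\ge\bar c_n/C$, we obtain $\limsup\bar c_n\le c_*$. By continuity of $c_n$, this forces $t_n=T$ for large $n$.
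\end{proof}

\subsection{The Renormalized Riccati Equation}

Define the space-time convolution
\[
(\mc K_nf)(t,y)=\int_0^t\int_{\TT}p^n_{h,y}(y')^2f(t-h,y')\,dy'\,dh .
\]
For $\operatorname{Re}\lambda>0$ and $j\in\mathbb Z^2$, set
\[
a(\lambda,j)=\sum_{k\in\mathbb Z^2}\Big(\frac1{1+|k|^2}-\frac1{\lambda+\frac12(|k|^2+|k-j|^2)}\Big).
\]
The summand is $O(|k|^{-3})$, and $a(\lambda,0)\sim\pi\log\lambda$ as $\lambda\to+\infty$.

\begin{lemma}[Renormalized Resolvent]\label{lem:Z}
Let $\theta_n\to\theta\in\mathbb R$, and let $\lambda\ge1$ satisfy $a(\lambda,0)>\theta$. On $L^2(\mathbb R_+\times\TT,e^{-2\lambda t}dt\,dy)$, the operators $Z_n=(\beta_n^{-1}-\mc K_n)^{-1}$ exist for large $n$, and
\[
\limsup_n\|Z_n\|\le\big(a(\lambda,0)-\theta\big)^{-1}.
\]
They converge strongly to the operator $Z_\theta$ with Laplace--Fourier symbol $(a-\theta)^{-1}$. All these operators are causal and preserve nonnegativity. In particular, they act on functions on $[0,T]\times\TT$, independently of the choice of $\lambda$.
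\end{lemma}

\begin{proof}
The kernel of $\mc K_n$ is nonnegative, so $\|\mc K_n\|\le\ell_n(\lambda)$ by Young's inequality. Also $\beta_n^{-1}-\ell_n(\lambda)\to a(\lambda,0)-\theta>0$. The series $Z_n=\sum_{i\ge0}\beta_n^{i+1}\mc K_n^i$ then gives the norm bound, causality and positivity. On the line $\operatorname{Re}\lambda'=\lambda$, the symbol of $\mc K_n$ is
\[
\widehat{\mc K}_n(\lambda',j)=\sum_k\frac{\rho_n(k)\rho_n(k-j)}{\lambda'+\frac12(|k|^2+|k-j|^2)} .
\]
For fixed $j$, replacing $\rho_n(k)^2$ by $\rho_n(k)\rho_n(k-j)$ in $\ell_n$ changes it by $O(n^{-1}\log n)$. Dominated convergence therefore gives $\ell_n-\widehat{\mc K}_n(\lambda',j)\to a(\lambda',j)$. So the symbols of $Z_n$ converge pointwise and boundedly to $(a-\theta)^{-1}$, and Plancherel's theorem completes the proof.
\end{proof}

\begin{definition}[Renormalized Riccati Equation]
Let $\theta\in\mathbb R$ and $\kappa\ge0$. A solution is a pair $\Pi\in C([0,T];\mc L_2)$, $c\in L^\infty([0,T]\times\TT)$, with $c\ge0$ and $0\le\Pi\le C\Lambda^{-1}$ for some $C$, such that
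\begin{align}
\Pi(t)&=S(t)GS(t)+\int_0^tS(h)\big[M+c-\Pi BB^*\Pi\big](t-h)\,S(h)\,dh,\label{ren1}\\
c&=Z_\theta\big(r[\Pi]-\kappa c^2\big),\label{ren2}
\end{align}
where
\[
r[\Pi](t,y)=\ip{Gp_{t,y}}{p_{t,y}}+\int_0^t\Big(\ip{Mp_{h,y}}{p_{h,y}}-|B^*\Pi(t-h)p_{h,y}|^2\Big)dh .
\]
\end{definition}

Since $\frac12(|k|^2+|k-j|^2)=|k-\frac j2|^2+\frac14|j|^2$, equation \eqref{ren2} is the periodic counterpart of
\[
\pi\log\big(\partial_t-\tfrac14\Delta\big)\,c=\theta c-\kappa c^2+r[\Pi].
\]
The quadratic term is what remains of the volatility control as its strength tends to zero.

\begin{theorem}[Critical Regime]\label{thm:crit}
Suppose A\ref{A1}--A\ref{A2} hold and the scaling is critical. For every $T>0$, equations \eqref{ren1}--\eqref{ren2} have exactly one solution, and
\[
\sup_{t\le T}\|\Pi_n(t)-\Pi(t)\|_2\to0,\qquad c_n\to c\ \text{ in }L^2([0,T]\times\TT).
\]
Given $\theta$ and $\kappa$, the limit does not depend on $\rho$. There is no $t_1>0$ such that $c=0$ a.e.\ on $[0,t_1]\times\TT$.
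\end{theorem}

\begin{proof}
\emph{Step 1: Lipschitz estimates.} Give $L^2(0,T;\mc L_2\times H)$ the weight $e^{-2\lambda t}$, and denote its norm by $|\cdot|_\lambda$. Let $\mc C$ be the closed convex set of pairs $X=(\Pi,c)$ with $0\le\Pi\le C_1\Lambda^{-1}$ and $0\le c\le C_1$. By Lemma~\ref{lem:bound}, we may choose $C_1$ so that $X_n=(\Pi_n,m_n)\in\mc C$ for large $n$. Let $\Phi(X)$ be the pair of right-hand sides of \eqref{ren1}--\eqref{ren2}. Define $\Phi_n$ in the same way, with $Z_n$ in place of $Z_\theta$.

For a bounded function $f$, we have $\|S(h)fS(h)\|_2\le|f|\,|p_{h,0}|\le Ch^{-1/2}|f|$. Hence the first component of $\Phi$ has Lipschitz constant $C\lambda^{-1/2}$ on $\mc C$. By \eqref{heat} and $|\Pi x|\le C|x|_{-1}$, the function $r[\Pi]$ is bounded, and
\[
\big|r[\Pi]-r[\Pi']\big|(t,y)\le C\int_0^th^{-3/4}\|\Pi-\Pi'\|_2(t-h)\,dh .
\]
The map $c\mapsto\kappa c^2$ is also Lipschitz on $\mc C$. Since $a(\lambda,0)\to\infty$, Lemma~\ref{lem:Z} lets us fix $\lambda$ so that $\Phi$, and $\Phi_n$ for all large $n$, are $\frac12$-Lipschitz on $\mc C$. Any two solutions lie in a common set $\mc C$, so uniqueness follows.

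\emph{Step 2: $|X_n-\Phi_n(X_n)|_\lambda\to0$.} The operators $\Pi_n$ are bounded in $\mc L_2$, because $\Lambda^{-1}\in\mc L_2$. By \eqref{gain}, $\Psi_n=M-\Pi_nBB^*\Pi_n+O(e_n)$ in $\mc L_2$. This settles the first component. For the second, \eqref{diag} with $\eta=t$ and \eqref{lhs} give
\[
m_n=Z_n(r_n-\kappa_nm_nc_n),\qquad
r_n(t,y)=\ip{Gp^n_{t,y}}{p^n_{t,y}}+\int_0^t\ip{\Psi_n(t-h)p^n_{h,y}}{p^n_{h,y}}\,dh .
\]
By \eqref{heat} and \eqref{bounds}, the terms of $r_n$ containing $e_n$ are $O(e_n)$. Dominated convergence of the Fourier series gives
\begin{equation}\label{pconv}
\sup_{h\le T}|p^n_{h,y}-p_{h,y}|_{-s}\to0,\qquad\int_0^T|p^n_{h,y}-p_{h,y}|_{-1}^2\,dh\to0,
\end{equation}
and these quantities do not depend on $y$. With A\ref{A2} and $|\Pi_nx|\le C|x|_{-1}$, it follows that $r_n-r[\Pi_n]\to0$ uniformly. Finally $c_n-m_n=O(e_n^2)$, so $\kappa_nm_nc_n-\kappa m_n^2\to0$ uniformly.

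\emph{Step 3: Convergence.} The metric projection onto $\mc C$ is $1$-Lipschitz. Hence $\Phi$ followed by this projection has a fixed point $X\in\mc C$. Since $X_n\in\mc C$,
\[
|X_n-X|_\lambda\le|X_n-\Phi(X)|_\lambda\le|X_n-\Phi_n(X_n)|_\lambda+\tfrac12|X_n-X|_\lambda+|\Phi_n(X)-\Phi(X)|_\lambda .
\]
The first and last terms on the right tend to zero, by Step 2 and Lemma~\ref{lem:Z}. Thus $X_n\to X$ and $X=\Phi(X)$. As the $X_n$ are uniformly bounded, they also converge in $L^3(0,T;\mc L_2\times H)$. Since $h^{-1/2}\in L^{3/2}(0,T)$, H\"older's inequality in \eqref{ric} and \eqref{ren1} shows that $\Pi_n\to\Pi$ uniformly in time.

\emph{Step 4: Nontriviality.} Suppose $c=0$ on $[0,t_1]\times\TT$. By \eqref{ren1}, \eqref{pconv} and \eqref{lower},
\[
r[\Pi](t,y)=\lim_n\ip{\Pi(t)\delta^n_y}{\delta^n_y}\ge\alpha_1,\qquad 0<t\le t_1 .
\]
Positivity and causality in \eqref{ren2} give $Z_\theta1=0$ on $[0,t_1]$. The Laplace transform of $Z_\theta1$ then decays exponentially. But it equals $[\lambda(a(\lambda,0)-\theta)]^{-1}\sim(\pi\lambda\log\lambda)^{-1}$, a contradiction.
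\end{proof}

\subsection{Limits Outside the Critical Window}

For $R\in[0,\infty)$, consider the noise-free problem with $\dot x=Ax+Bu$, $x(0)=\xi$, and value
\[
V_R(t,\xi)=\inf_u\Big\{\int_0^t\big(\ip{Mx}x+|u|^2+R\,|x+eEu|^2\big)dr+\ip{Gx(t)}{x(t)}\Big\}.
\]
Its Riccati equation is \eqref{ric}, with $e_n$ replaced by $e$ and $c_n$ by the constant $R$. It is solvable by the proof of Proposition~\ref{prop:fixed}. Let $V_\infty$ be the value when the penalty is replaced by the constraint $x+eEu=0$. Then $V_R\uparrow V_\infty$. Indeed, if $V_R$ stays bounded, a weak limit point of the optimal controls satisfies the constraint, and the cost is weakly lower semicontinuous. If $e=0$, $t>0$ and $\xi\ne0$, the constraint cannot be met, so $V_\infty(t,\xi)=\infty$.

\begin{theorem}[Subcritical and Regulated Regimes]\label{thm:reg}
Suppose A\ref{A1}--A\ref{A2} hold, in regime (a) or (c). Then $c_n\to c_*$ uniformly on $[t_0,T]\times\TT$ for every $t_0>0$. Moreover, $\Pi_n\to\Pi$ in $C([0,T];\mc L_2)$, where $\ip{\Pi(t)\xi}\xi=V_{c_*}(t,\xi)$.
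\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bound}, the first claim needs only a lower bound, and only when $c_*>0$. Fix $c'\in(0,c_*)$ and $t_0>0$. Define the barrier
\[
\mu(t)=\frac{c'}{1+e_n^2c'}\min\Big(1,\frac{t^+}{t_0}\Big),\qquad t\in\mathbb R,
\]
which is $(c'/t_0)$-Lipschitz. By \eqref{heat}, we can choose $\eta\in(0,T]$, independent of $n$, such that
\[
\int_0^\eta\Big(Ch^{-3/4}+\frac{c'}{t_0}\,h\,\phi_n(h)\Big)dh\le\frac{\alpha_1}2,
\]
where $C$ is the constant in \eqref{bounds}. We claim that $m_n>\mu$ on $[0,T]\times\TT$ for large $n$.

This holds at $t=0$ by \eqref{lower}. If the claim fails, let $t$ be the first time at which $m_n(t,y)=\mu(t)$ for some $y$. Apply \eqref{diag} with $\min(\eta,t)$ in place of $\eta$. By \eqref{lower} and \eqref{heat}, its first term is at least $\alpha_1$. Since $\mu$ vanishes at negative times, \eqref{ell} gives
\[
\frac{c_n(t,y)}{\beta_n}\ge\alpha_1-\int_0^\eta Ch^{-3/4}dh+\int_0^\eta\phi_n(h)\mu(t-h)\,dh\ge\frac{\alpha_1}2+\mu(t)(\ell_n-C_\eta).
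\]
On the other hand, $m_n(t,y)=\mu(t)$ implies $c_n(t,y)\le c'$. So \eqref{lhs} gives
\[
c_n(t,y)/\beta_n\le\mu(t)\,(\ell_n-\theta_n+\kappa_nc').
\]
As $\theta_n-\kappa_nc'\to\infty$, these inequalities are incompatible for large $n$. This proves the claim. Hence $c_n>c'$ on $[t_0,T]\times\TT$, and the first assertion follows.

Subtracting the two Riccati equations and using \eqref{bounds}, we obtain
\[
\|\Pi_n-\Pi\|_2(t)\le C\int_0^th^{-1/2}\Big(\|\Pi_n-\Pi\|_2+\max_y|c_n-c_*|+|e_n-e|\Big)(t-h)\,dh .
\]
The contribution of the last two terms tends to zero uniformly in $t$. Gr\"onwall's inequality for weakly singular kernels gives the second assertion.
\end{proof}

\begin{remark}[Reflection of the Coupling]
Let $\beta_n\ell_n\to b\in(1,\infty)$ and $e>0$, so that $c_*=(b-1)/e^2$. By \eqref{gain}, the optimally controlled volatility is
\[
x-e_nE\Theta_nx=(1+e_n^2c_n)^{-1}\big(x-e_nEB^*\Pi_nx\big).
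\]
The prefactor tends to $1/b$ before the terminal time, and $\Pi_n$ is smoothing. So the coupling of the local part of the closed loop tends to $b\cdot b^{-2}=1/b$. The optimal control reflects a supercritical coupling across the transition.
\end{remark}

\begin{theorem}[Saturated Regime]\label{thm:sat}
Suppose A\ref{A1}--A\ref{A2} hold, in regime (d). Then $\ip{\Pi_n(t)\xi}\xi\to V_\infty(t,\xi)$ for all $t\in(0,T]$ and $\xi\in H$. In particular, the optimal cost diverges if $e=0$ and $\xi\neq0$.
\end{theorem}

\begin{proof}
First let $e>0$. For $R>0$, the intensity $\beta_n'=(1+Re_n^2)/\ell_n$ is eventually smaller than $\beta_n$, and $(\beta_n',e_n)$ is regulated with $c_*=R$. By monotonicity and Theorem~\ref{thm:reg}, the lower limit of the optimal cost is at least $V_R$ for all $R$, hence at least $V_\infty$. Conversely, let $(x,u)$ be a deterministic pair satisfying the constraint. The feedback $u_n=-E^*x_n/e_n+(I-E^*E)u$ makes the volatility zero, and its cost converges to that of $(x,u)$.

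Now let $e=0$ and $\xi\ne0$. Replacing $\beta_n$ by $\min(\beta_n,2/\ell_n)$ preserves regime (d) and does not increase the optimal cost. So assume $\beta_n\ell_n\le2$. Given $R>0$, set $\tilde e_n^{\,2}=(\beta_n\ell_n-1)/R$. Then $\tilde e_n^{\,2}\ge2e_n^2$ for large $n$. Consider the problem on $U\times H$ with strength $\tilde e_n$ and
\[
\tilde B(u',u'')=\sqrt2\,Bu',\qquad\tilde E(u',u'')=u'' .
\]
The control $(u/\sqrt2,\,e_nEu/\tilde e_n)$ produces the same state as $u$ at no greater cost. Along any subsequence on which $\tilde e_n\to\tilde e$, the new problem is regulated with $c_*=R$. Since $\tilde e^{\,2}R\le1$, we have $|u''|^2+R|x+\tilde eu''|^2\ge\frac R2|x|^2$. Theorem~\ref{thm:reg} therefore gives
\[
\liminf_n\ip{\Pi_n(t)\xi}\xi\ge\inf\Big\{\int_0^t\big(|u'|^2+\tfrac R2|x|^2\big)dr:\ \dot x=Ax+\sqrt2Bu',\ x(0)=\xi\Big\}.
\]
The right-hand side tends to infinity with $R$, by the weak compactness argument given before Theorem~\ref{thm:reg}. The case $\xi=0$ is trivial.
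\end{proof}

\section{LQ Mean Field Games in the White-Noise Limit}\label{sec:game}

Throughout this section the scaling is in one of the regimes (a)--(c). The pair $(\Pi,c)$ is the limit given by Theorem~\ref{thm:crit} or~\ref{thm:reg}, with $c\equiv c_*$ in the latter case. All Riccati coefficients are evaluated at $T-t$.

\subsection{$N$-Player Game}

Let $W_1,\dots,W_N$ be independent cylindrical Wiener processes on $H$ for a common filtration $(\mc F_t)$, and let $x^{(N)}=\frac1N\sum_ix_i$. Agent $i$ has the dynamics
\begin{equation}\label{game}
\begin{aligned}
dx_i&=\big(Ax_i+Bu_i+F_1x^{(N)}\big)dt+\sqrt{\beta_n}\,I_n(v_i\,dW_i),\qquad x_i(0)=\xi_i,\\
v_i&=x_i+e_nEu_i+F_2x^{(N)}+\sigma ,
\end{aligned}
\end{equation}
and minimizes
\[
J^{[N]}_{i,n}=\E\int_0^T\Big(\big|M^{\frac12}(x_i-\widehat F_1x^{(N)})\big|^2+|u_i|^2\Big)dt+\E\big|G^{\frac12}\big(x_i(T)-\widehat F_2x^{(N)}(T)\big)\big|^2 .
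\]
A deviating agent may use any control that is admissible for $(\mc F_t)$. The system \eqref{game} is well posed by \cite[Section~3]{LF}.

\begin{assumption}\label{A3}
The $\xi_i\in L^2(\Omega;H)$ are $\mc F_0$-measurable and i.i.d., with mean $\bar\xi$, and $\sigma\in H$. The operators $F_1,F_2,\widehat F_1,\widehat F_2$ are bounded on $H$. The operators $F_1,\widehat F_1,\widehat F_2$ are also bounded for $|\cdot|_{-s}$, and hence, by interpolation, for $|\cdot|_{-1}$.
\end{assumption}

\subsection{Limiting Game and Nash Equilibrium}

Fix $n$, replace $x^{(N)}$ by a given $\bar x\in C([0,T];H)$, and put $\zeta=F_2\bar x+\sigma$. Let $q$ be the mild solution of
\begin{equation}\label{offset}
\begin{aligned}
-\dot q&=(A-\Theta_n^*B^*)q+(\Pi_nF_1-M\widehat F_1)\bar x+(I-e_n\Pi_nBE^*)m_n\zeta,\\
q(T)&=-G\widehat F_2\bar x(T),
\end{aligned}
\end{equation}
and set $\tau_n=K_n^{-1}B^*q+e_nE^*m_n\zeta$. As in \cite[Section~4.2]{LF}, It\^o's formula for $\ip{\Pi_nx}x+2\ip qx$ shows that the cost of an admissible control is
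\begin{equation}\label{verif}
J^\infty_n(u)=J_n^\circ+\nm{K_n^{1/2}(u+\Theta_nx+\tau_n)}^2,
\end{equation}
where
\begin{align}
J_n^\circ={}&\E\ip{\Pi_n(T)\xi_1}{\xi_1}+2\ip{q(0)}{\bar\xi}+|G^{\frac12}\widehat F_2\bar x(T)|^2\notag\\
&+\int_0^T\Big(|M^{\frac12}\widehat F_1\bar x|^2+2\ip q{F_1\bar x}+\ip{c_n\zeta}\zeta-\ip{K_n\tau_n}{\tau_n}\Big)dt.\label{value}
\end{align}
The unique best response is therefore
\begin{equation}\label{feedback}
u_i^\circ=-\Theta_nx_i-\tau_n .
\end{equation}
Its mean state equals $\bar x$ if and only if, in the mild sense,
\begin{equation}\label{mean}
\dot{\bar x}=(A-B\Theta_n+F_1)\bar x-B\tau_n,\qquad\bar x(0)=\bar\xi .
\end{equation}
The \emph{renormalized consistency equations} are \eqref{offset} and \eqref{mean} with $(\Pi_n,c_n,e_n)$ replaced by $(\Pi,c,e)$ in every coefficient.

\begin{assumption}[Non-Resonance]\label{A4}
For $\bar\xi=0$ and $\sigma=0$, the renormalized consistency equations have only the zero solution.
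\end{assumption}

\begin{theorem}[Convergence of Nash Equilibria]\label{thm:nash}
Suppose A\ref{A1}--A\ref{A2} and A\ref{A3}--A\ref{A4} hold, in one of the regimes (a)--(c). Then the renormalized consistency equations have a unique solution $(\bar x,q)$. For large $n$, the MFG with cutoff $n$ has a unique equilibrium $(\bar x_n,q_n)$. Moreover, $(\bar x_n,q_n)\to(\bar x,q)$ in $C([0,T];H\times H)$, and $J_n^\circ$ converges to \eqref{value} evaluated at the limits.
\end{theorem}

\begin{proof}
In mild form, \eqref{offset} and \eqref{mean} read $(I-\Upsilon_n)(\bar x,q)=f_n$ in $C([0,T];H\times H)$. The operator $\Upsilon_n$ consists of the term $-S(T-t)G\widehat F_2\bar x(T)$ and of a forward and a backward integral with integrands of the form
\[
S(|t-r|)\,\mc A_n(r)\big(\bar x(r),q(r)\big).
\]
By \eqref{bounds}, the coefficients $\mc A_n(r)$ are uniformly bounded. Define $\Upsilon$, $\mc A$ and $f$ from the renormalized equations in the same way. Since $G$ and $S(h)$, $h>0$, are compact, the Arzel\`a--Ascoli theorem shows that $\Upsilon$ is compact. By A\ref{A4}, $I-\Upsilon$ is invertible.

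Every subsequence has a further subsequence along which $c_n(r)\to c(r)$ in $H$ for a.e.\ $r$. Along it, $\mc A_n(r)$ and its adjoint converge strongly for a.e.\ $r$. By compactness, $\|S(\eta)(\mc A_n-\mc A)(r)\|\to0$ for each $\eta>0$. Each of the two integrals contributes at most
\[
C\eta+\int_0^T\|S(\eta)(\mc A_n-\mc A)(r)\|\,dr
\]
to $\|\Upsilon_n-\Upsilon\|$. Hence $\Upsilon_n\to\Upsilon$ in norm, and likewise $f_n\to f$. So $I-\Upsilon_n$ is invertible for large $n$, and the solutions converge. Dominated convergence in \eqref{value} gives the last claim.
\end{proof}

\begin{remark}[Feasibility of Non-Resonance]
Fix any $T$ and multiply $F_1,F_2,\widehat F_1,\widehat F_2$ by a real number $\alpha$. Then $\Upsilon=\Upsilon^0+\alpha\Upsilon^1$, with both operators compact. At $\alpha=0$ the homogeneous equations give $q=0$ and then $\bar x=0$. So A\ref{A4} fails only when $1/\alpha$ is an eigenvalue of the compact operator $(I-\Upsilon^0)^{-1}\Upsilon^1$. It therefore holds outside a discrete set of nonzero $\alpha$.
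\end{remark}

\subsection{$\epsilon$-Nash Equilibrium}

The available bounds for the state in $H$ deteriorate with the cutoff, so we also use the weaker quantity
\[
[z]^2=\E\int_0^T|z|_{-1}^2\,dt+\E|z(T)|_{-s}^2 .
\]

\begin{lemma}[Noise Estimates]\label{lem:noise}
Let $v$ be admissible.
\begin{itemize}
\item[(i)] Let $\mc A(t)\in\mc L(H)$ be deterministic and strongly continuous, with a bound independent of $n$. If $dz=(A+\mc A)z\,dt+\sqrt{\beta_n}I_n(v\,dW)$ and $z(0)=0$, then
\[
[z]^2\le C\beta_n\nm v^2,\qquad\nm z^2\le C\ell_n\beta_n\nm v^2 .
\]
\item[(ii)] Every solution of \eqref{state} satisfies
\[
\beta_n\nm v^2\le C\Big(\mc Q(x,u)+\E|x(0)|^2+\E\int_0^T|f|_{-1}^2\,dt\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mc S(t,r)$ be the evolution family of $A+\mc A$. For $O\in\mc L(H)$, the It\^o isometry and \eqref{trace} give
\[
\E|Oz(t)|^2=\beta_n\E\int_0^t\int_{\TT}|O\mc S(t,r)\delta^n_y|^2\,v(r,y)^2\,dy\,dr .
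\]
By \eqref{heat}, the difference
\[
\mc S(t,r)\delta_y^n-p^n_{t-r,y}=\int_r^t\mc S(t,r')\mc A(r')\,p^n_{r'-r,y}\,dr'
\]
is bounded in $H$. Take $O=\Lambda^{-1/2}$, $\Lambda^{-s/2}$ and $I$, and use \eqref{heat} and \eqref{ell}.

(ii) The total mass satisfies
\[
\sqrt{\beta_n}\int_0^T\ip v{dW}=\ip{x(T)-x(0)}1-\int_0^T\ip{Bu+f}1\,dt .
\]
Take second moments and use $G\ge\alpha_0P$.
\end{proof}

Part (ii) bounds the noise that an agent emits by the cost that it pays. This replaces the stability of the uncontrolled equation, which is not available above the transition.

\begin{theorem}[$\epsilon$-Nash Equilibrium]\label{thm:eps}
Suppose the assumptions of Theorem~\ref{thm:nash} hold. Set $\gamma_n=1$ if $F_2=0$, and $\gamma_n=\ell_n$ otherwise. There is a constant $C$ such that, for all large $n$ and all $N\ge C\gamma_n$, the equilibrium feedback laws \eqref{feedback} satisfy
\[
J^{[N]}_{i,n}(u^\circ_i,u^\circ_{-i})\le\inf_{u_i}J^{[N]}_{i,n}(u_i,u^\circ_{-i})+C\sqrt{\gamma_n/N},\qquad i=1,\dots,N .
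\]
\end{theorem}

\begin{proof}
By symmetry, let agent $1$ deviate. Write $u_i=-\Theta_nx_i-\tau_n+w_i$, where $w_1=w$ is admissible and $w_i=0$ for $i\ge2$. Put $\omega^2=1+\nm w^2$ and $D=x^{(N)}-\bar x_n$. All quantities below are finite at fixed $n$.

\emph{Step 1: Decomposition.} Let $\hat x_i$ be the state of agent $i$ in the limiting game with mean field $\bar x_n$, under the control $\hat u_i=-\Theta_n\hat x_i-\tau_n+w_i$. Let $\hat v_i$ be its volatility. By \eqref{verif}, its cost is $J_n^\circ+\nm{K_n^{1/2}w_i}^2\le C\omega^2$. Since $\bar x_n$ is bounded, $\mc Q(\hat x_i,\hat u_i)\le C\omega^2$, and Lemma~\ref{lem:noise}(ii) gives $\beta_n\nm{\hat v_i}^2\le C\omega^2$.

The difference $\tilde x_i=x_i-\hat x_i$ solves \eqref{state} with noise $W_i$, zero initial state, control $\tilde u_i=-\Theta_n\tilde x_i$, and inputs $f=F_1D$, $g=F_2D$. Its volatility is $\tilde v_i=v_i-\hat v_i$. Set
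\[
Y=\max_i\mc Q(\tilde x_i,\tilde u_i),\qquad\nu^2=\max_i\beta_n\nm{v_i}^2 .
\]
Lemma~\ref{lem:noise}(ii) gives
\begin{equation}\label{nu}
\beta_n\nm{\tilde v_i}^2\le C(Y+[D]^2),\qquad\nu^2\le C(\omega^2+Y+[D]^2).
\end{equation}

\emph{Step 2: The average state.} Averaging \eqref{game} and subtracting \eqref{mean}, we find
\[
dD=\Big((A-B\Theta_n+F_1)D+\frac{Bw}N\Big)dt+\frac{\sqrt{\beta_n}}N\sum_jI_n(v_j\,dW_j).
\]
Thus $D=D^\xi+D^w+\frac1N\sum_jz_j$, where the terms are the responses to the initial condition, to $w$, and to each noise. The process $D^\xi$ is $\mc F_0$-measurable, and
\[
\sup_t\E|D^\xi(t)|^2\le C/N,\qquad\sup_t\E|D^w(t)|^2\le C\omega^2/N^2 .
\]
The $z_j(t)$ are It\^o integrals against independent noises, so they are uncorrelated. Lemma~\ref{lem:noise}(i) gives $[D]^2\le C(\omega^2+\nu^2)/N$ and $\nm D^2\le C(\omega^2+\ell_n\nu^2)/N$. Combining these with \eqref{nu}, we obtain, for $N\ge C$,
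\begin{equation}\label{D}
\nu^2\le C(\omega^2+Y),\qquad[D]^2\le\frac{C(\omega^2+Y)}N,\qquad\nm D^2\le\frac{C\ell_n(\omega^2+Y)}N .
\end{equation}

\emph{Step 3: The bound for $Y$.} Let $\Xi=F_2^*c_n(I-e_nE\Theta_n)$, which is deterministic and uniformly bounded. By \eqref{square},
\begin{equation}\label{Y}
\mc Q(\tilde x_i,\tilde u_i)=\E\int_0^T\Big(2\ip{\Pi_n\tilde x_i}{F_1D}+2\ip{\Xi\tilde x_i}D+\ip{c_nF_2D}{F_2D}\Big)dt .
\end{equation}
Write $\tilde x_i=\tilde x_i^0+\tilde z_i$, where $\tilde x_i^0(t)=\int_0^tS(t-r)(B\tilde u_i+F_1D)\,dr$ and $\tilde z_i$ is the stochastic convolution. By Lemma~\ref{lem:noise}(i) and \eqref{nu},
\[
[\tilde x_i]^2\le C(Y+[D]^2),\qquad\nm{\tilde x^0_i}^2\le C(Y+\nm D^2),\qquad\nm{\tilde z_i}^2\le C\ell_n(Y+[D]^2).
\]
Since $0\le\Pi_n\le C\Lambda^{-1}$, the first term of \eqref{Y} is at most $C[\tilde x_i][D]\le Y/4+C[D]^2$. The other terms vanish if $F_2=0$. In general, the last term and the contribution of $\tilde x_i^0$ to the middle term are together at most $Y/4+C\nm D^2$. Finally, $\tilde z_i(t)$ is uncorrelated with $D^\xi(t)$ and with $z_j(t)$ for $j\ne i$. Hence
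\[
\Big|\E\int_0^T\ip{\Xi\tilde z_i}D\,dt\Big|\le C\nm{\tilde z_i}\Big(\nm{D^w}+\frac{\nm{z_i}}N\Big)\le\frac{C\ell_n(\omega^2+Y)}N .
\]
With \eqref{D}, we arrive at $Y\le Y/2+C\gamma_n(\omega^2+Y)/N$. Put $\delta=\sqrt{\gamma_n/N}$. When $\delta$ is below a fixed constant, it follows that $Y+[D]^2\le C\delta^2\omega^2$.

\emph{Step 4: Comparison of costs.} The square root of the cost is a seminorm in the state, the average state and the control. By the triangle inequality, A\ref{A2} and A\ref{A3},
\[
\Big|J^{[N]}_{1,n}(u_1,u_{-1}^\circ)^{1/2}-\big(J_n^\circ+\nm{K_n^{1/2}w}^2\big)^{1/2}\Big|\le Y^{1/2}+C[D]\le C\delta\omega .
\]
Since $J_n^\circ$ and $K_n$ are bounded,
\[
\Big|J^{[N]}_{1,n}(u_1,u_{-1}^\circ)-J_n^\circ-\nm{K_n^{1/2}w}^2\Big|\le C\delta\,\big(1+\nm w^2\big).
\]
We have $K_n\ge I$. So once $C\delta\le1$, every deviation costs at least $J_n^\circ-C\delta$, while $w=0$ costs at most $J_n^\circ+C\delta$.
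\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We end with an example showing that the condition on $N$ in Theorem~\ref{thm:eps} has the right order, and with the limitations of the analysis.

\subsection{A Toy Model in Which $\log n$ Agents Are Needed}

Let $U=H$, $E=I$, $e_n=0$ and $\beta_n=1/\ell_n$. This scaling is critical, with $\theta=\kappa=0$. Take
\[
B=G=P,\qquad F_2=-I,\qquad M=F_1=\widehat F_1=\widehat F_2=0,\qquad\sigma=0,
\]
and let $\xi_i$ be the constant function $1$ or $-1$, with equal probabilities. Each agent steers its total mass $X_i=\ip{x_i}1$ towards zero, and its volatility is $v_i=x_i-x^{(N)}$.

\begin{theorem}[Threshold for the Population Size]\label{thm:toy}
This model satisfies the assumptions of Theorem~\ref{thm:eps}. Let $\epsilon_{N,n}$ be the supremum of the gains that one agent can obtain by deviating from \eqref{feedback}. There is $\epsilon_*>0$ such that
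\[
\epsilon_{N_n,n}\to0\quad\text{if }\ \frac{N_n}{\log n}\to\infty,\qquad\qquad
\liminf_n\epsilon_{N_n,n}\ge\epsilon_*\quad\text{if }\ \frac{N_n}{\log n}\to0 .
\]
\end{theorem}

\begin{proof}
By uniqueness, $\Pi_n$ commutes with translations. So $c_n$ is constant in space, and $\Pi_n(T-t)1=\chi_n(t)1$ for a scalar function $\chi_n$. By Theorem~\ref{thm:crit}, $\chi_n\to\chi$ uniformly, where
\[
-\dot\chi=c-\chi^2,\qquad\chi(T)=1,\qquad c\not\equiv0 .
\]
In the homogeneous consistency equations, $\bar x$ and $q$ are constant in space and solve
\[
\dot{\bar x}=-\chi\bar x-q,\qquad\dot q=\chi q+c\bar x,\qquad\bar x(0)=q(T)=0 .
\]
Differentiation shows that $\chi\bar x+q$ is constant in time, so it equals $\bar x(T)$. Then $\bar x(T)=-T\bar x(T)$, which gives $\bar x=q=0$. This verifies A\ref{A4}, and the other assumptions are immediate. The first claim now follows from Theorem~\ref{thm:eps}. Since $\bar\xi=\sigma=0$, the equilibrium feedback is $u_i^\circ=-\chi_nX_i$.

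Suppose that each agent uses a feedback $u_i=-\chi^iX_i$, with uniformly bounded deterministic gains $\chi^i$. Put $V=\max_i\E\int_0^Te^{-t}|v_i|^2dt$. We have
\[
dX_i=-\chi^iX_i\,dt+\sqrt{\beta_n}\,\ip{v_i}{dW_i}.
\]
So $X_i$ differs from its noise-free version by at most $C\beta_nV$ in mean square, uniformly in time. The mean-zero parts $z_i=(I-P)x_i$ are uncorrelated stochastic convolutions, and
\[
\E\int_0^Te^{-t}|z_i|^2dt\le\beta_n\ell_nV=V .
\]
The decomposition $v_i=(X_i-X^{(N)})+(z_i-z^{(N)})$ is orthogonal in $H$. Therefore
\[
V\le C(1+\beta_nV)+\Big[\Big(1-\frac1N\Big)^2+\frac{N-1}{N^2}\Big]V=C(1+\beta_nV)+\Big(1-\frac1N\Big)V .
\]
Thus $\beta_nV\le C\beta_nN(1+\beta_nV)$. If $N=o(\log n)$, then $\beta_nV\to0$, and each agent's cost is asymptotically that of the noise-free scalar problem.

The optimal gain for that problem is $\chi_0(t)=(1+T-t)^{-1}$. By completing the square, the saving of an agent who switches from $\chi_n$ to $\chi_0$ converges to
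\[
\epsilon_*=\int_0^T\big(\chi(t)-\chi_0(t)\big)^2\exp\Big(-2\int_0^t\chi(r)\,dr\Big)dt .
\]
Since $\dot\chi_0=\chi_0^2$ and $c\not\equiv0$, we have $\chi\ne\chi_0$. Hence $\epsilon_*>0$.
\end{proof}

In this example, each agent's own share of the average multiplies the coupling by $1-1/N$. The critical window has relative width $1/\log n$. When $N=o(\log n)$, the finite game lies below the window, and the mean field strategy guards against a noise that has disappeared.

\subsection{Scope of the Results}

The theorems concern Riccati operators, mean fields, costs and Nash errors. We have not proved that the controlled states converge in law. In the critical regime one expects a controlled version of the stochastic heat flow. We have also used a single type of regularization, in which the cutoff acts on the product $v\,dW$. Mollifying $W$ instead makes the price of volatility a nonlocal operator, and our proofs do not cover that case. Finally, the results on games exclude the saturated regime and resonant couplings, and we do not claim that the exponent $1/2$ in Theorem~\ref{thm:eps} is optimal.

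\end{document}
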